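# A Constant-Factor Approximate Linear Programming Bound for the Average-Cost Traveling Salesman Problem in Asymmetric Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

The average-cost *traveling salesman problem* (TSP), also called *directed latency*, asks for an order of $n$ cities that minimizes their total waiting time. We study its *approximate linear programming* (ALP) bounds when arc costs are non-negative and satisfy the triangle inequality, but need not be symmetric. Toriello's affine approximation, which gives exactly the Held-Karp bound for the ordinary TSP, has worst-case ratio $\Theta(n)$ for this objective. We prove that the ratio drops to an absolute constant if the prices may change each time the number of unvisited cities halves. With $K$ price tables, each used on an interval of consecutive steps, the best ratio is $\Theta(n^{1/K})$.

The constant-factor ALP has $O(n^2\log n)$ variables and is polynomially solvable, while every cost-independent basis with bounded ratio needs $\Omega(n^2)$ functions. Its dual yields what is, to our knowledge, the first polynomial-size linear relaxation of directed latency with constant integrality gap. Under the same assumptions on costs, the rounding also gives a polynomial-time constant-factor approximation for every monotone symmetric norm of the waiting times.

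## 1 Introduction

A dynamic program with too many states can still supply useful bounds. *Approximate linear programming* (ALP) [7, 15] obtains them by requiring the value function to lie in the span of a few basis functions. The method applies with little change to many objectives, but it does not say which basis will make the bound strong.

For the *traveling salesman problem* (TSP), Toriello [19] proposed a basis that charges a price for each unvisited city, depending on the salesman's location. He later proved that its bound equals the Held-Karp bound [18], so under the triangle inequality it is within a constant factor of the optimum [17]. He also carried the basis over to several variants, including the *average-cost TSP*, where the objective is the cities' total waiting time. The quality of these further bounds was not determined.

The average-cost TSP is a natural test, because good relaxations for it have been hard to find. With symmetric metric costs, constant-factor algorithms [4, 6] and linear relaxations with constant integrality gap [5] are known. The asymmetric case, called *directed latency*, was first approximated by Nagarajan and Ravi [14]. Friggstad, Salavatipour and Svitkina [9] gave a relaxation with gap $O(\log n)$. Friggstad and Swamy [10] reached a constant factor in quasi-polynomial time by guessing logarithmically many cities of an optimal tour. Blauth and Mousavi [3] recently reached a constant factor in polynomial time. Their algorithm also uses guessing, and the linear program it rounds is not a relaxation of the problem. To our knowledge, $O(\log n)$ has remained the best integrality gap of a polynomially solvable relaxation.

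We show that a small change to Toriello's basis brings the gap down to a constant. All results assume non-negative costs satisfying the triangle inequality. The contributions are the following.

i) We determine, up to an absolute constant, the worst-case ratio of every ALP that uses one table of prices on each of several intervals of steps (Theorem 3). The original ALP has ratio $\Theta(n)$, and $\Theta(\log n)$ tables are necessary and sufficient for a constant ratio.

ii) We derive a relaxation of directed latency with $O(n^3\log n)$ variables and cost-independent constraints, and with constant integrality gap (Corollary 7). We also show that the size of our basis is optimal up to a logarithmic factor among all cost-independent bases with bounded ratio (Theorem 8).

iii) We extend the ALP guarantee to a class of time-dependent objectives, and the algorithm to all monotone symmetric norms of the waiting times (Theorems 9 and 10).

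The constants are large, and we claim no improvement on the numerical approximation factor of [3].

Like earlier latency algorithms [3, 4, 9, 10], our rounding joins paths of geometrically increasing length. The difficulty with asymmetric costs is that the next path may be very far from the end of the current one. We use two ideas to overcome this. First, we stop each path early, at a city from which many others are cheap to reach. The ALP dual records how many cities remain *at each location*, and this limits the flow that can serve cities far from the stopping point. Second, some cities receive their fractional service in many small pieces, so that no single path can afford to fetch them. We order these cities so that fetching them becomes a problem of hitting three-sided rectangles, and apply a coloring lemma of Asinowski et al. [2].

The individual paths come from a theorem of [10]. Time-dependent prices are standard in ALP [1], and position-indexed multicommodity formulations related to our dual appear in [11]. As we recall it, grouping a tour by geometrically decreasing numbers of cities and enumerating the groups' lengths is also part of [3].

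Section 2 defines the bounds and states the tools we borrow. Section 3 proves the main theorem, Section 4 treats other objectives, and Section 5 lists open questions.

## 2 Formulation and Preliminaries

Let $N=\{1,\dots,n\}$, $n\ge2$, be the cities and let $0$ be the depot. We write singletons without braces. Throughout, the costs $c_{uv}$ on $N\cup0$ are non-negative, satisfy the triangle inequality, and have $c_{uu}=0$. In algorithmic statements the data are rational.

A *tour* $\sigma$ starts at the depot and visits the cities in some order, and the return trip is free. A city's *waiting time* is the distance traveled before reaching it. Let $T_\sigma(k)$ be the $k$-th largest waiting time. Equivalently, $T_\sigma(k)$ is the distance traveled while at least $k$ cities are waiting. The optimal cost is
$$z^*:=\min_\sigma\sum_{k=1}^nT_\sigma(k).$$
Any walk from the depot that reaches every city can be shortcut to a tour without increasing a waiting time.

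The dynamic program has a state $(u,U)$ for each current city $u\in N$ and set $U\subseteq N\setminus u$ of waiting cities. As in [18], $z^*$ is the optimal value of

$$\max_{z,y}\ z\tag{1a}$$
$$\text{s.t. }\ z-y_{v,N\setminus v}\le n\,c_{0v},\qquad v\in N\tag{1b}$$
$$y_{u,U\cup v}-y_{v,U}\le(|U|+1)\,c_{uv},\qquad u\in N,\ v\in N\setminus u,\ U\subseteq N\setminus\{u,v\}\tag{1c}$$
$$y_{v,\varnothing}\le0,\qquad v\in N.\tag{1d}$$

Restricting $y$ to a linear subspace gives a bound between $0$ and $z^*$. Choose integer *breakpoints* $0=a_0<a_1<\dots<a_K=n$, and use one *price table* $\pi^s$ on each interval:
$$y_{u,U}=\pi^s_{u0}+\sum_{w\in U}\pi^s_{uw}\qquad\text{when }a_s\le|U|<a_{s+1}.\tag{2}$$
Let $z_{ALP}$ be the resulting bound. There are $Kn^2$ prices, and $K=1$ gives the average-cost ALP of [18]. The *mesh* of the breakpoints is
$$\Lambda:=\max_s\frac{a_{s+1}+1}{a_s+1}.$$
The *dyadic* breakpoints $a_s=\min\{2^s-1,n\}$ have $K=\lceil\log_2(n+1)\rceil$ and $\Lambda=2$.

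The sorting routine of [18] still separates (1c). For fixed $u$, $v$ and $|U|$, the constraint is linear in the indicator of $U$, so the most violated set collects the largest coefficients. Each pair $u,v$ has at most $2K$ different coefficient vectors. Separation therefore takes $O(Kn^3\log n)$ time.

A *flow* is a non-negative vector on the arcs $(u,v)$ with $u\in N\cup0$ and $v\in N\setminus u$. We write $\delta^+(S)$ and $\delta^-(S)$ for the arcs leaving and entering $S$, and $\operatorname{ex}_v(x):=x(\delta^-(v))-x(\delta^+(v))$ for the *excess* of $x$ at $v$.

Building on [13, 17], Friggstad and Swamy [10] proved that there is an absolute constant $\beta$ with the following property. Suppose $x$ is a unit $s$–$t$ flow in an asymmetric metric, and $x(\delta^-(S))\ge2/3$ for every non-empty vertex set $S$ not containing $s$. Then a Hamiltonian $s$–$t$ path of length at most $\beta\,c\cdot x$ can be found in polynomial time. We use the following form.

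**Lemma 1 ([10]).** *Let $x$ be a flow with $x(\delta^+(0))=1$ and non-negative excess at every city. Let $A\subseteq N$, and suppose $x(\delta^-(S))\ge2/3$ for every $S\subseteq N$ that meets $A$. Then we can find in polynomial time a path from $0$ whose cities are exactly $A$ and whose length is at most $\beta\,c\cdot x$.*

*Proof.* Add a vertex $t$ that is free to enter and costs $\max_{u,v}c_{uv}$ to leave. Send all excess to $t$, and add one unit on $(t,0)$ to obtain a circulation. Split off the cities outside $A$ while preserving the connectivities between all other vertices [8, 12]. By the triangle inequality this does not increase the cost. Remove the unit on $(t,0)$, apply the quoted theorem, and drop $t$ from the path. □

The second tool concerns points inserted one at a time, at arbitrary positions, into a linearly ordered list. We include its short proof.

**Lemma 2 ([2]).** *Some of the points can be colored with $n$ colors, in polynomial time, so that after every insertion any $3n-2$ consecutive points of the current list include all the colors.*

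*Proof.* Insert each point uncolored, and maintain the additional property that no color repeats among any $n$ consecutive points. Insertions preserve this property. Suppose $3n-2$ consecutive points miss a color. The middle $n$ of them use at most $n-1$ colors, each at most once, so one of them is uncolored. Give it the missing color. The $n-1$ points on either side of it lack this color, so the additional property persists. Repeat until no such run remains, and then insert the next point. □

## 3 Bound Quality

For given $n$ and breakpoints, let $\rho$ be the supremum of $z^*/z_{ALP}$ over all instances with $z^*>0$. Put $C:=132\beta+480$.

**Theorem 3.** *For non-negative costs satisfying the triangle inequality and any breakpoints,*
$$\Lambda/13\ \le\ \rho\ \le\ 84\,C\Lambda.$$
*A tour of cost at most $84\,C\Lambda\,z_{ALP}$ can be found in deterministic polynomial time. The lower bound holds already for symmetric costs.*

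The $K$ ratios defining $\Lambda$ have product $n+1$, so $\Lambda\ge(n+1)^{1/K}$. Taking $a_s=\lceil(n+1)^{s/K}\rceil-1$ and dropping repetitions gives $\Lambda\le2(n+1)^{1/K}$. Table 1 lists the consequences.

| Price tables | Basis functions | Worst-case ratio |
|---|---|---|
| one, as in [18] | $n^2$ | $\Theta(n)$ |
| at most $K$, best breakpoints | at most $Kn^2$ | $\Theta(n^{1/K})$ |
| dyadic | $O(n^2\log n)$ | $\Theta(1)$ |

Table 1: Quality of the ALP bound for the average-cost TSP.

### 3.1 Flows from the Dual

Call $1,a_1,\dots,a_K$ and all integers above $n$ *milestones*. For an integer $m\ge1$, let $m^+$ be the smallest milestone that is at least $m$. If $a_s<m\le a_{s+1}$, then $a_{s+1}<\Lambda(a_s+1)\le\Lambda m$. Hence $m\le m^+\le\Lambda m$ for all $m$.

For every milestone $k\le n$ and city $w$, consider flows $x^k$ and $x^{k,w}$. For $k>n$ these flows are zero. In a tour, $x^k$ marks the arcs used while at least $k$ cities wait, and $x^{k,w}$ marks those among them used while $w$ waits. Every tour satisfies the following constraints, for all milestones $k\le n$ and all $w\in N$:

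$$x^k(\delta^+(0))=x^{k,w}(\delta^+(0))=1,\qquad x^{k,w}(\delta^+(w))=0\tag{3a}$$
$$0\le\operatorname{ex}_v(x^{k,w})\le\operatorname{ex}_v(x^k),\qquad v\in N\setminus w\tag{3b}$$
$$\sum_{u\in N\setminus v}\operatorname{ex}_v(x^{k,u})=(k-1)\operatorname{ex}_v(x^k),\qquad v\in N\tag{3c}$$
$$0\le x^{k,w}-x^{l,w}\le x^k-x^l,\qquad l=(k+1)^+.\tag{3d}$$

By summation, (3d) holds for all milestones $k<l$. In particular $0\le x^{k,w}\le x^k$.

**Lemma 4.** *System (3) has a solution with $\sum_{m=1}^nc\cdot x^{m^+}\le z_{ALP}$.*

*Proof.* Take an optimal solution of the ALP's dual. It has a weight $\mu_{uv}^W\ge0$ for each constraint (1b) or (1c), where $W$ is the set waiting while $(u,v)$ is traversed. Thus $W=N$ in (1b) and $W=U\cup v$ in (1c). It also has weights $\mu_v\ge0$ for (1d). The weights on arcs out of the depot sum to one, and every function $\phi$ of the form (2) satisfies
$$\sum_{u,v,W}\mu^W_{uv}\,\phi(v,W\setminus v)=\sum_{u\ne0,\,v,\,W}\mu^W_{uv}\,\phi(u,W)+\sum_v\mu_v\,\phi(v,\varnothing).\tag{4}$$
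For every integer $k\ge1$, define
$$x^k_{uv}:=\sum_{|W|\ge k}\mu^W_{uv},\qquad x^{k,w}_{uv}:=\sum_{|W|\ge k,\ w\in W}\mu^W_{uv}.$$
Constraints (3a) and (3d) are immediate.

Let $k=a_s$ with $s\ge1$. Apply (4) to the indicator of the states at $v$ with $|U|\ge k$, and to its product with the indicator of $w\in U$. Both functions have the form (2), and both vanish if $k=n$. We find that $\operatorname{ex}_v(x^k)$ is the total weight entering $v$ with $|W|=k$. For $w\ne v$, we find that $\operatorname{ex}_v(x^{k,w})$ is the part of this weight with $w\in W$. Each such $W$ has $k-1$ members besides $v$, which gives (3b) and (3c).

For the milestone $k=1$, use the same two functions without the condition on $|U|$. They give $\operatorname{ex}_v(x^1)=\mu_v$ and $\operatorname{ex}_v(x^{1,w})=0$ for $w\ne v$, so (3b) and (3c) hold again. Finally,
$$z_{ALP}=\sum_{u,v,W}|W|\,c_{uv}\,\mu^W_{uv}=\sum_{m=1}^nc\cdot x^m\ge\sum_{m=1}^nc\cdot x^{m^+}.\qquad\square$$

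Given any solution of (3), let $p^k_w:=x^{k,w}(\delta^-(w))$ be the extent to which $w$ is served by milestone $k$. It equals $\operatorname{ex}_w(x^{k,w})$, lies in $[0,1]$, and can only grow as $k$ decreases. Part (c) of the next lemma is the key inequality. It says that a city outside a large set can receive further service only if flow leaves that set.

**Lemma 5.** *Let $k\le n$ be a milestone.*

*(a) $\sum_{w\in N}(1-p^k_w)=k-1$.*

*(b) If $w\in S\subseteq N$, then $x^k(\delta^-(S))\ge p^k_w$.*

*(c) Let $l>k$ be a milestone and $S\subseteq N\cup0$. Suppose that $0\in S$, or that $l\le n$ and $|S|\ge2(l-1)$. Then every city $w\notin S$ satisfies*
$$p^k_w-p^l_w\le2\,x^k(\delta^+(S)).$$

*Proof.* The excesses of $x^k$ sum to one over $N$, and so do those of $x^{k,w}$. Hence $1-p^k_w=\sum_{v\in N\setminus w}\operatorname{ex}_v(x^{k,w})$, and summing (3c) over $v$ gives (a). In (b), the net flow of $x^{k,w}$ into $S$ is at least $p^k_w$ by (3b), and $x^{k,w}\le x^k$.

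If $0\in S$, part (c) follows from (b) applied to $N\setminus S$. So assume $S\subseteq N$. For $u\in S$, the flow $x^l-x^{l,u}$ lies between $0$ and $x^l$ and has no excess at the depot. Its net flow out of $S$ therefore satisfies
$$\sum_{v\in N\setminus S}\big(\operatorname{ex}_v(x^l)-\operatorname{ex}_v(x^{l,u})\big)\le x^l(\delta^+(S)).$$
Average over $u\in S$. By (3c) and $|S|\ge2(l-1)$, the average of $\operatorname{ex}_v(x^{l,u})$ is at most $\operatorname{ex}_v(x^l)/2$. Thus
$$\sum_{v\in N\setminus S}\operatorname{ex}_v(x^l)\le2\,x^l(\delta^+(S)).$$
The flow $x^{k,w}-x^{l,w}$ has excess $p^k_w-p^l_w$ at $w$, zero at the depot, and at least $-\operatorname{ex}_v(x^l)$ at every other city $v$. By (3d), its net flow out of $S$ is at most $(x^k-x^l)(\delta^+(S))$. Therefore
$$p^k_w-p^l_w\le(x^k-x^l)(\delta^+(S))+2\,x^l(\delta^+(S))\le2\,x^k(\delta^+(S)).\qquad\square$$

### 3.2 Rounding

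**Proposition 6.** *Let $x$ satisfy (3). Let $L$ be a non-increasing function on the milestones with $L(k)\ge c\cdot x^k$ and with $L(k)=0$ for $k>n$. Extend it by $L(m):=L(m^+)$, and put $\lambda:=84\Lambda$. In polynomial time we can construct $n$ tours such that a uniformly random one of them satisfies*
$$\mathbb E\,T_\sigma(k)\le C\,L(\lceil k/\lambda\rceil),\qquad k=1,\dots,n.$$

*Proof.* **Phases.** Start from the milestone $1$. From the current milestone $k$, pass to the smallest milestone $k'\ge3k$ with $L(k')\le L(k)/2$, and stop upon exceeding $n$. List the chosen milestones in reverse as
$$k_0>n\ge k_1>\dots>k_q=1.$$
Write $L_j:=L(k_j)$ and $p_j(w):=p_w^{k_j}$. Then $q\le n$, $k_{j-1}\ge3k_j$ and $L_{j-1}\le L_j/2$. For each city, $0=p_0(w)\le\dots\le p_q(w)=1$.

**Paths and anchors.** For $j\ge1$ let $A_j:=\{w:p_j(w)\ge2/3\}$. These sets increase with $j$, and $|N\setminus A_j|\le3(k_j-1)$ by Lemma 5(a). Lemmas 1 and 5(b) give a path $P_j$ from the depot through $A_j$ of length at most $\beta L_j$.

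If $|A_j|>2(k_j-1)$, let the *anchor* $r_j$ be the city followed by exactly $2(k_j-1)$ others on $P_j$. Otherwise let $r_j:=0$. Also let $r_0:=0$. The cities after $r_j$ form the *tail* of $P_j$, and the other cities of $P_j$ form its *head*. At most $5(k_j-1)$ cities of $N$ lie outside the head.

We need two estimates for $0\le i<j\le q$. The first is
$$c_{r_ir_j}\le\tfrac32\beta L_j.\tag{5}$$
If $r_i=0$, follow $P_j$. Otherwise $r_i$ and the tail of $P_i$ comprise $2k_i-1>5(k_j-1)$ cities, so one of them is in the head of $P_j$. Follow $P_i$ to that city and then $P_j$ to $r_j$, at a cost of at most $\beta L_i+\beta L_j$.

For the second estimate, let $S_d:=\{v\in N\cup0:c_{r_iv}\le d\}$. Let $g_{ij}(d)$ be the largest value of $p_j(w)-p_i(w)$ over cities $w\notin S_d$, or zero if there are none. Always $g_{ij}\le1$. For $d\ge\beta L_i$, the set $S_d$ contains either the depot or the $2(k_i-1)$ cities in the tail of $P_i$. Lemma 5(c) then gives $g_{ij}(d)\le2\,x^{k_j}(\delta^+(S_d))$. By the triangle inequality, an arc $(u,v)$ leaves $S_d$ for an interval of values $d$ of length at most $c_{uv}$. With $\kappa:=\beta/2+2$, we obtain
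$$\int_0^\infty g_{ij}(d)\,\mathrm dd\le\beta L_i+2L_j\le\kappa L_j.\tag{6}$$
Since $g_{ij}(d)\ge p_j(w)-p_i(w)$ for $d<c_{r_iw}$, it follows that
$$p_j(w)-p_i(w)\ge\tfrac1{12}\quad\Longrightarrow\quad c_{r_iw}\le12\kappa L_j.\tag{7}$$

**The walk.** Put $b:=8\beta+24$. Below we choose budgets $B_j\ge bL_j$. In phase $j=1,\dots,q$, the salesman goes from $r_{j-1}$ directly to the first vertex $v$ of $P_j$ with $c_{r_{j-1}v}\le B_j$. By (5), this vertex is not after $r_j$. He then follows $P_j$ to $r_j$. The phase has length at most $B_j+\beta L_j$.

Call a city $w\in A_j$ *caught* in phase $j$ if $c_{r_{j-1}w}\le B_j$ or if $w$ is in the tail of $P_j$. A caught city in the head is visited during the phase. A city in the tail is within $\beta L_j\le B_{j+1}$ of $r_j$, so it is caught again in the next phase. Thus, at the end of the phase in which a city is caught and of every later phase, it has been visited or lies in the current tail.

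Let $i(w)\le h(w)\le J(w)$ be the first indices $j$ at which $p_j(w)$ is at least $2/3$, $5/6$ and $11/12$, respectively. We will choose the budgets so that
$$\text{every city }w\text{ is caught in some phase }j\le J(w).\tag{8}$$

**Slow cities.** Let $i=i(w)$. If $w$ is in the tail of $P_i$, it is caught in phase $i$. If $p_i(w)\ge3/4$, then (7) gives $c_{r_{i-1}w}\le12\kappa L_i\le bL_i$, and again it is caught in phase $i$. Call all remaining cities *slow*.

A slow city $w$ lies in the head of $P_{i(w)}$, so $c_{w,r_{i(w)}}\le\beta L_{i(w)}$. It also has $p_{i(w)}(w)<3/4$, so $i(w)<h(w)$, and (7) gives $c_{r_{i(w)},w}\le12\kappa L_{h(w)}$.

Order the slow cities by non-decreasing $i(w)$, breaking ties arbitrarily, and denote this order by $\preceq$. If $u\preceq w$, we can travel from $u$ to $w$ through $r_{i(u)}$ and $r_{i(w)}$. By (5) and $L_{i(w)}\le L_{h(w)}/2$,
$$c_{uw}\le\tfrac52\beta L_{i(w)}+12\kappa L_{h(w)}\le bL_{h(w)}.\tag{9}$$

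**Budgets.** Let $M:=48n$. For each phase $j$ and each $t=1,\dots,M$, let $u_{jt}$ be the $\preceq$-first slow city $u$ with $p_j(u)-p_{j-1}(u)\ge t/M$. If it exists, create a *point* $(j,t)$ with weight $X_{jt}:=c_{r_{j-1},u_{jt}}$. If $X_{jt}>d$, then $t\le Mg_{j-1,j}(d)$. So at most $Mg_{j-1,j}(d)$ points of phase $j$ have weight above $d$, and (6) gives
$$\sum_tX_{jt}\le M\kappa L_j.\tag{10}$$

Arrange the points lexicographically by $(j,t)$, and insert them in the order $\preceq$ of their cities $u_{jt}$, with ties broken arbitrarily. Color them by Lemma 2. Choose one of the $n$ colors uniformly at random. Let $B_j$ be $bL_j$ plus the total weight of the points of phase $j$ with this color. By (10),
$$\mathbb E\,B_j\le(b+48\kappa)L_j.\tag{11}$$

We verify (8) for a slow city $w$, whichever color is chosen. Consider the points $(j,t)$ with $h(w)\le j\le J(w)$ and $u_{jt}\preceq w$. They are consecutive in the list at the moment when exactly the points with $u_{jt}\preceq w$ have been inserted. They include every $(j,t)$ with $j$ in this range and $t/M\le p_j(w)-p_{j-1}(w)$. Their number is therefore at least
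$$\sum_{j=h(w)}^{J(w)}\big\lfloor M\big(p_j(w)-p_{j-1}(w)\big)\big\rfloor\ge M\Big(\frac{11}{12}-\frac56\Big)-n=3n.$$
By Lemma 2, one of these points $(j,t)$ has the chosen color. Then $w\in A_j$, and (9) gives
$$c_{r_{j-1}w}\le X_{jt}+bL_{h(w)}\le B_j.$$
This proves (8).

**Waiting times.** By Lemma 5(a), at most $12(k_j-1)$ cities have $J(w)>j$. By (8), every other city still waiting after phase $j$ is in the tail of $P_j$. So at most $14(k_j-1)$ cities wait after phase $j$. This also holds for $j=0$, and it shows that the walk has visited every city after phase $q$. Shortcut the walk to a tour $\sigma$; each color gives one tour.

By (11), phase $j$ has expected length at most $(b+48\kappa+\beta)L_j=CL_j/4$. Hence the first $j$ phases have expected total length at most $CL_j/2$.

Fix $k$ and let $m=\lceil k/\lambda\rceil$. If $m=1$, the claim follows by taking $j=q$. Otherwise $k>\lambda(m-1)\ge42\Lambda m$. Let $j$ be the smallest index with $k_j\le3\Lambda m$. Fewer than $k$ cities wait after phase $j$, so $\mathbb E\,T_\sigma(k)\le CL_j/2$. It remains to show that $L_j\le2L(m)$.

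This is clear if $k_j\ge m$. If $k_j<m$, then $j\ge1$, and the milestone $k'=(3m)^+$ satisfies $3k_j\le k'\le3\Lambda m<k_{j-1}$. It was passed over when the phases were chosen, so $L_j<2L(k')\le2L(m)$. □

### 3.3 Proof of Theorem 3

*Upper bound.* Minimize $\sum_{m=1}^nc\cdot x^{m^+}$ subject to (3), which is a linear program of polynomial size. Apply Proposition 6 with $L(m)=c\cdot x^{m^+}$. Since $\lceil k/\lambda\rceil\le m$ exactly when $k\le\lambda m$, the best of the $n$ tours costs at most
$$C\sum_{k=1}^nL(\lceil k/\lambda\rceil)=C\sum_{m=1}^n\min\{n,\lfloor\lambda m\rfloor\}\big(L(m)-L(m+1)\big)\le C\lambda\sum_{m=1}^nL(m).\tag{12}$$
By Lemma 4 this is at most $84\,C\Lambda\,z_{ALP}$.

*Lower bound.* Since $\rho\ge1$, assume $\Lambda>13$. Let $a=a_s$ and $a'=a_{s+1}$ attain the mesh, and put $m:=\lfloor(a'-a-1)/2\rfloor\ge1$. Place $n-m$ *local* cities at the depot. Place $m$ *remote* cities at distance one from each other and from the depot. The costs are symmetric, and $z^*\ge m(m+1)/2$.

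Average an optimal ALP solution over all permutations of the local cities and of the remote cities. Consider the states whose current city is local and whose set $U$ has $e$ local and $f$ remote cities. For $a\le e+f<a'$, the averaged solution is an affine function $Y(e,f)$ on these states. Since $a+2m<a'\le n$, all the states used below exist and lie in this range.

Summing constraints (1) along zero-cost moves gives $z_{ALP}\le Y(a+m,m)$ and $Y(a,0)\le0$. Visiting one remote city and then one local city gives
$$Y(a+1,1)-Y(a,0)\le(a+2)+(a+1).$$
As $Y$ is affine, $z_{ALP}\le m(2a+3)$. Therefore
$$\rho\ge\frac{m+1}{2(2a+3)}\ge\frac{a'-a}{12(a+1)}=\frac{\Lambda-1}{12}\ge\frac\Lambda{13}.\qquad\square$$

The proof also yields a compact relaxation in arc variables.

**Corollary 7.** *With dyadic breakpoints, the linear program*
$$\min\Big\{\sum_{w\in N}c\cdot x^{1,w}\ :\ x\text{ satisfies (3)},\ \ \sum_{w\in N}x^{1,w}\ge\sum_{m=1}^nx^{m^+}\Big\}$$
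*has $O(n^3\log n)$ variables and constraints, and its feasible region does not depend on $c$. Every tour gives a feasible point whose objective equals the tour's cost. For non-negative costs satisfying the triangle inequality, the integrality gap is at most $168\,C$.*

*Proof.* In a tour, $c\cdot x^{1,w}$ is the waiting time of $w$. An arc used while $k$ cities wait is counted $k$ times on the left of the added constraint, and at most $k$ times on the right. Conversely, the objective of any feasible point is at least $\sum_mc\cdot x^{m^+}$, so (12) applies with $\lambda=168$. □

### 3.4 Arbitrary Bases

Theorem 3 concerns bases of the form (2). No other cost-independent basis achieves a bounded ratio with substantially fewer functions. The proof hides a small instance among many cities, as in Sherstov's pattern matrix method [16].

**Theorem 8.** *Let $n\ge4$, and restrict $y$ in (1) to any linear space of dimension $D\ge1$ chosen independently of $c$. Some instance with non-negative costs satisfying the triangle inequality has $z^*\ge n/2$, while the resulting bound is $O(\sqrt D)$. A bounded ratio therefore requires $D=\Omega(n^2)$.*

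*Proof.* Split $N$ into fixed sets $X$ and $Z$ with $|Z|=\lfloor n/2\rfloor$. Each pair $\{u,v\}\subseteq X$ defines an instance. Arcs leaving the set $Z$ cost $n$, all other arcs entering the set $\{u,v\}$ cost one, and the remaining arcs are free. The triangle inequality holds. A tour either leaves $Z$ or enters $\{u,v\}$ while all of $Z$ waits, so $z^*\ge n/2$.

Let $(z,y)$ be optimal for the restricted program, so that $z\ge0$. For $i\in X$ and $U\subseteq X\setminus i$, put $f(i,U):=y_{i,U\cup Z}/n$. Then (1) implies
$$z/n-f(i,X\setminus i)\le c_{0i},\qquad f(i,U\cup j)-f(j,U)\le c_{ij},\qquad f(i,\varnothing)\le0.$$
Every order of $X$ has length at most two, so $|f|\le2$. List the values of $f$ along any order of $X$ and append a final zero. This sequence starts at or above $-1$ and its decreases total at most two, so its total variation is at most five.

Let $F(U)$ be the average of $f(j,U\setminus j)$ over $j\in U$, with $F(\varnothing)=0$, and let $G(i,U):=F(U)-f(i,U)$. Under a uniformly random order, $G$ is the expected next increment of the sequence given the current state.

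For $\xi\in(0,1)$, let $\mathbb E_\xi$ put each available city of $X$ in $U$ independently with probability $\xi$. Define inner-product norms by
$$\|F\|_\xi^2:=\mathbb E_\xi F(U)^2,\qquad\|G\|_\xi^2:=\sum_{i\in X}\mathbb E_\xi G(i,U)^2.$$
Generating the random order from independent uniform labels shows that $\int_0^1\sum_i\mathbb E_\xi|G(i,U)|\,\mathrm d\xi\le5$. Since $|G|\le4$, we have $\int_0^1\|G\|^2_\xi\,\mathrm d\xi\le20$. Fix $\xi\in[1/3,2/3]$ for which the average of $\|G\|_\xi^2$ over the pairs $\{u,v\}$ is at most $60$. Also $\|F\|_\xi\le2$.

Let $R\subseteq X\setminus\{u,v\}$, and let $\partial_w$ denote the change in a function when $w$ is added to its set argument. The constraints on $f$ give
$$F(R)\le0,\qquad F(R\cup\{u,v\})\ge\frac zn-\frac2{|R|+2}.$$
The free arcs $(u,v)$ and $(v,u)$ give $\partial_vf(u,R)+\partial_uf(v,R)\le0$. Substituting $f=F-G$, we obtain
$$\frac zn-\frac2{|R|+2}\le\partial_u\partial_vF(R)+\partial_vG(u,R)+\partial_uG(v,R).\tag{13}$$

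Take $\mathbb E_\xi$ over $R$, and let $\chi_w(U):=(\mathbf 1[w\in U]-\xi)/\sqrt{\xi(1-\xi)}$. Up to bounded factors, the three terms on the right become the inner products of $F$ with $\chi_u\chi_v$, and of $G$ with $\mathbf 1[i=u]\chi_v$ and with $\mathbf 1[i=v]\chi_u$. As the pair varies, these test functions form two orthonormal families.

The functions $F$ and $G$ are fixed linear images of $y$, so they lie in spaces of dimension at most $D$ that do not depend on the pair. The projections of an orthonormal family onto such a space have squared norms summing to at most $D$. There are $\Theta(n^2)$ pairs, so by the Cauchy–Schwarz inequality each term has average $O(\sqrt D/n)$ over the pairs. Since $\mathbb E_\xi[2/(|R|+2)]=O(1/n)$, inequality (13) shows that some pair has $z=O(\sqrt D)$. □

## 4 Application to Other TSP Models

Proposition 6 controls every order statistic of the waiting times, so it applies to objectives other than their sum.

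### 4.1 Time-Dependent TSP

Suppose that traversing $(u,v)$ while $k$ cities wait costs $\gamma(k)c_{uv}$, and that the return trip remains free. This is a special case of the time-dependent TSP in [18]. In (1), the factors $n$ and $|U|+1$ become $\gamma(n)$ and $\gamma(|U|+1)$. The basis and the separation routine do not change.

**Theorem 9.** *Let $c$ be non-negative and satisfy the triangle inequality. Let $\gamma$ be positive and non-decreasing, with $\gamma(k)/k^\theta$ non-increasing for some $\theta\ge0$. With dyadic breakpoints, a tour of cost at most $168^\theta C$ times the ALP bound can be found in polynomial time.*

*Proof.* Put $\gamma(0):=0$ and $\omega_k:=\gamma(k)-\gamma(k-1)\ge0$. A tour costs $\sum_k\omega_kT_\sigma(k)$. In the proof of Lemma 4, the dual objective becomes $\sum_m\omega_m\,c\cdot x^m$. So the minimum of $\sum_m\omega_m\,c\cdot x^{m^+}$ over (3) is at most the ALP bound.

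Round a minimizer by Proposition 6, with $L(m)=c\cdot x^{m^+}$ and $\lambda=168$. As in (12), the expected cost is at most
$$C\sum_{m=1}^n\gamma(\min\{n,\lambda m\})\big(L(m)-L(m+1)\big)\le C\lambda^\theta\sum_{m=1}^n\omega_mL(m).\qquad\square$$

Every concave non-decreasing $\gamma$ with $\gamma(0)=0<\gamma(1)$ qualifies with $\theta=1$. For example, $\gamma(k)=\min\{k,h\}$ gives the sum of the $h$ largest waiting times, and the guarantee does not depend on $h$.

### 4.2 Symmetric Norms of Waiting Times

A norm is *symmetric* if it is invariant under permutations of the coordinates, and *monotone* if it is non-decreasing on non-negative vectors. The $\ell_p$ norms are examples. For these objectives, bounds on the expected order statistics do not suffice. We remove the randomness by adding constraints that depend on the costs and on a guess. The result is therefore an algorithm and not an ALP bound.

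**Theorem 10.** *For non-negative costs satisfying the triangle inequality, we can compute in polynomial time a list of tours with the following property. For every monotone symmetric norm, some tour in the list has a waiting-time vector whose norm is at most $672\,C$ times the minimum.*

*Proof.* Use dyadic breakpoints. Fix any tour $\sigma^*$ and write $T^*:=T_{\sigma^*}$. For each milestone $k\le n$, let $L(k)$ be the least integer power of two that is at least $\max\{T^*(k),T^*(1)/n\}$. If $T^*(1)=0$, let $L=0$. In both cases $L(k)=0$ for $k>n$.

There are polynomially many choices for $L(1)$. Given $L(1)$, the function is a monotone sequence of $O(\log n)$ terms taken from $O(\log n)$ values. We can therefore enumerate all candidates for $L$ in polynomial time.

For each candidate, add to (3) the constraints $c\cdot x^k\le L(k)$. For milestones $k<l\le n$, also add $p^k_w=p^l_w$ whenever at least $l$ cities $u$ have $c_{uw}>L(k)$. The tour $\sigma^*$ satisfies the constraints of its own candidate. Indeed, if it has $p^k_w>p^l_w$, then its first $n-l+1$ cities precede $w$, and $w$ waits at most $L(k)$. So at most $l-1$ cities $u$ have $c_{uw}>L(k)$.

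For each feasible candidate, run the construction of Proposition 6 with the fixed budgets $B_j=bL_j$. We claim that every city $w$ is caught in phase $i=i(w)$. If $r_{i-1}=0$, then $c_{0w}\le\beta L_i\le B_i$. Otherwise $r_{i-1}$ and the tail of $P_{i-1}$ comprise at least $k_{i-1}$ cities. Since $p_i(w)>p_{i-1}(w)$, one of them, say $u$, has $c_{uw}\le L_i$. Hence $c_{r_{i-1}w}\le\beta L_{i-1}+L_i\le B_i$.

Thus (8) holds, and the last step of the proof of Proposition 6 gives $T_\sigma(k)\le C\,L(\lceil k/168\rceil)$ for all $k$ simultaneously. Regard $L$ as the vector $(L(1),\dots,L(n))$. Splitting the indices $k$ by their residue modulo $168$ shows that $\|T_\sigma\|\le168\,C\|L\|$ in every monotone symmetric norm.

For the candidate belonging to $\sigma^*$, we have $L(m)\le2T^*(m)+2T^*(1)/n$ for all $m$. The all-ones vector has norm at most $n$ times that of a coordinate vector, so $\|L\|\le4\|T^*\|$. Taking $\sigma^*$ optimal for the given norm completes the proof. □

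## 5 Conclusions

Under the triangle inequality, the basis that reproduces the Held-Karp bound loses a factor of order $n$ for the average-cost objective. Letting its prices change logarithmically many times restores a constant factor, even for asymmetric costs. The useful dual information is the count (3c) of waiting cities at each location, which the ALP supplies automatically.

Several questions remain. We have not optimized the constants, and the true ratio of the dyadic ALP may be much smaller than our estimate. Theorems 3 and 8 leave a logarithmic factor in the number of basis functions needed for a bounded ratio. Finally, our rounding uses the dual flows and not the prices, and we do not know whether a policy guided directly by the prices can achieve a comparable guarantee.
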